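# PageRank Recovers Density Upper Level Sets from Sparse Nearest-Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw $n$ points from a positive $C^2$ density $f$ on the flat torus of dimension $d\ge2$, and keep only their unweighted, directed $k$-nearest-neighbor graph. We prove that for $(\log n)^A\le k\le n/(\log n)^A$, where $A$ depends only on $d$, the stationary distribution of the random walk is proportional to $f^{1+2/d}$, with relative error tending to zero uniformly over the sample. The best earlier result we know needs $k\gg n^{2/(d+2)}$ and assumes that the stationary distribution is equicontinuous. The conclusion is false when $k$ is a small multiple of $\log n$.

It follows that, for teleportation parameter at most $n^{-2}$, the sweep cuts of one personalized PageRank vector approximate all upper level sets of $f$. The connected component of the seed in a sweep cut consistently estimates its density cluster, whatever the shape of that cluster. The proof is a multiscale analysis of a non-reversible walk in a slowly varying random environment.

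## 1. Introduction

Let $\mathbf x=\{x_1,\dots,x_n\}$ be independent draws from a density $f$. The *density clusters* of $f$ at level $\lambda$ are the connected components of $\{f\ge\lambda\}$ (Hartigan, 1981). The manuscript *Local Spectral Clustering of Density Upper Level Sets*, later completed as Green et al. (2021), asks what the output of PageRank on a graph built from $\mathbf x$ says about $f$, and when that output is a density cluster.

**Graph connectivity criteria.** That work uses the graph joining points within a fixed distance. It shows that PageRank succeeds if the cluster has a small normalized cut and the walk mixes quickly inside it. These criteria exclude long thin clusters and shallow valleys, and Green et al. give an example in which their method fails for this reason.

We study the directed $k$-nearest-neighbor graph $G_{n,k}$, in which each point has an arc to its $k$ nearest neighbors. Here PageRank finds density clusters by a different mechanism, which needs neither criterion.

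**Personalized PageRank.** Let $P_{ij}=1/k$ if $x_j$ is one of the $k$ nearest neighbors of $x_i$, and $P_{ij}=0$ otherwise. For a seed $v\in\mathbf x$ and a teleportation parameter $\alpha$, the personalized PageRank (PPR) vector solves
$$p_v=\alpha e_v+(1-\alpha)p_vP. \tag{1}$$
Its *sweep cuts* are the sets $\{x_i:p_v(i)\ge t\}$. All out-degrees equal $k$, so normalizing by degree does not change them.

**Large sample behavior.** On a fixed-radius graph the stationary distribution is proportional to the degree, which is a kernel density estimate. On $G_{n,k}$ there is no such formula, and every in-degree is $(1+o(1))k$ whatever $f$ is.

The density enters through a faint bias. Steps have length of order $\theta=(k/n)^{1/d}$, and the mean step has a systematic part of order $\theta^2$ pointing up the gradient of $f$. It also has a random part of order $\theta/\sqrt k$. The systematic part dominates only when $k\gg n^{2/(d+2)}$. For polylogarithmic $k$ the random part is larger by a factor $n^{1/d-o(1)}$. We show that the walk averages it out nonetheless.

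### 1.1. Summary of results

For a set $C$, write $C[\mathbf x]=C\cap\mathbf x$. We use the notion of consistency from the manuscript above.

**Definition 1.** An estimator $\widehat C_n$ is *consistent* for a density cluster $C$ if, for every other density cluster $C'$ at the same level, the probability that $C[\mathbf x]\subseteq\widehat C_n$ and $\widehat C_n\cap C'[\mathbf x]=\emptyset$ tends to one.

Our results concern positive $C^2$ densities on the torus, with $d\ge2$ and $(\log n)^A\le k\le n/(\log n)^A$.

1. Theorem 1 shows that the stationary distribution on $G_{n,k}$ is uniformly close to a multiple of $f^{1+2/d}$.
2. Theorem 2 transfers this to PPR from every seed. The approximation holds in $\ell_1$ when $\alpha\ll\theta^2/\log n$, and uniformly when $\alpha\le n^{-2}$. In the second case it gives consistent estimators of all density clusters.

**Organization.** Section 2 gives the assumptions and estimators, Section 3 the theorems, and Section 4 their implications and limits. The proofs are in the appendix.

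### 1.2. Related work

Von Luxburg and Alamgir (2013) posed the problem of estimating $f$ from the unweighted graph $G_{n,k}$. Their guarantee needs $k$ polynomial in $n$.

The closest work is Hashimoto, Sun and Jaakkola (2015). They identified the limit $f^{1+2/d}$ and noted the link with PageRank. Their theorem requires $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$ and takes equicontinuity of the rescaled stationary distribution as a hypothesis. Their experiments suggest that degrees as small as $\log n$ suffice. Theorem 1 confirms this on the torus, up to the power of the logarithm and without the equicontinuity hypothesis. They also treat boundaries and other directed graphs, which we do not.

Yuan, Calder and Osting (2022) obtain continuum limits of PageRank on directed geometric graphs by pointwise consistency. For symmetrized nearest-neighbor graphs, variational methods reach logarithmic degrees (Calder and García Trillos, 2022), but they rely on reversibility.

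Our proof uses the renormalization strategy of Bricmont and Kupiainen (1991) and Sznitman and Zeitouni (2006), who treat homogeneous, weakly disordered environments in $d\ge3$. Our disorder tends to zero, so we avoid the traps that are their main difficulty. On the other hand, our environment is inhomogeneous, and we must compute a mean drift far smaller than the noise. We do so by comparing cumulants with those of homogeneous environments. Following cumulants of an effective operator across scales is an idea we take from Duch (2021).

## 2. Assumptions and estimators

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and compute nearest neighbors in its flat metric. The constant $A$ below depends only on $d$.

**(A1)** *Regular density:* $d\ge2$, and $f\in C^2(\mathbb T)$ is strictly positive.

**(A2)** *Degree:* $(\log n)^A\le k\le n/(\log n)^A$.

Put
$$\theta=(k/n)^{1/d},\qquad \delta=\max\{k^{-1/2},\theta\},\qquad I_f=\int_{\mathbb T}f^{2+2/d}.$$
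We label the sweep cuts of $p_v$ by the increasing transformation
$$\widehat f_i=p_v(i)^{d/(d+2)}\cdot\frac1n\sum_{j=1}^n p_v(j)^{-d/(d+2)}. \tag{2}$$
Let $\widehat C_\lambda(v)$ be the component of $v$ in the subgraph induced by the sweep cut $\{x_i:\widehat f_i\ge\lambda\}$, with directions ignored. Let $C_\lambda(v)$ be the component of $\{f\ge\lambda\}$ containing $v$. The estimators use only the unweighted graph and the dimension.

## 3. PageRank and density level sets

**Theorem 1.** *There are $A>0$ and $c\in(0,1)$, depending only on $d$, with the following property. Under (A1) and (A2), for $n\ge n_0(f)$ and with probability at least $1-e^{-(\log n)^4}$, the graph $G_{n,k}$ is strongly connected and its stationary distribution $\pi$ satisfies*
$$\max_{i\le n}\left|\frac{n\,I_f\,\pi_i}{f(x_i)^{1+2/d}}-1\right|\le\delta^c. \tag{3}$$

**Theorem 2.** *Under the same assumptions and with the same probability, the following hold for all seeds $v$ at once. The constant $C_f$ depends only on $f$.*

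*(a) For $0<\alpha\le1/2$,*
$$\sum_i\left|p_v(i)-\frac{f(x_i)^{1+2/d}}{nI_f}\right|\le C_f\left(\delta^c+\alpha\theta^{-2}\log n\right).$$

*(b) Let $0<\alpha\le n^{-2}$ and $\zeta=C_f\delta^c$. Then $\max_i|\widehat f_i-f(x_i)|\le\zeta/2$, and for every $\lambda\le f(v)$,*
$$C_\lambda(v)[\mathbf x]\ \subseteq\ \widehat C_{\lambda-\zeta}(v)\ \subseteq\ C_{\lambda-2\zeta}(v). \tag{4}$$
*In particular, if $C$ is a density cluster at level $\lambda$ and the seed lies in $C$, then $\widehat C_{\lambda-\zeta}(v)$ is consistent for $C$.*

*Remark 1.* Some logarithmic lower bound on $k$ is necessary. Suppose a ball of radius $\theta$ contains at least $k+1$ points, and the concentric annulus out to radius $3\theta$ is empty. Then no arc leaves the ball. For a Poisson sample this has probability at least $e^{-C_fk}$, and there are of order $n/k$ independent places to try. So if $k$ is at most a small multiple of $\log n$, the graph is not strongly connected with probability $1-o(n^{-1/2})$. Conditioning on the sample size transfers this to $n$ independent points.

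*Remark 2.* Part (b) remains true for any larger $\zeta$ tending to zero, so $C_f$ need not be known.

## 4. Implications, extensions, and discussion

### 4.1. Examples

Take a smooth positive density with two long parallel ridges, separated by an arbitrarily shallow valley. This is a smooth version of the hard case of Green et al. (2021): cutting across both ridges is cheaper than cutting between them. Theorem 2 still recovers each ridge. It applies equally to spirals and dumbbells, and a single PPR vector serves every level.

Theorem 2(b) also gives a uniformly consistent density estimator from an unweighted nearest-neighbor graph of polylogarithmic degree. This solves the problem of von Luxburg and Alamgir in the sparse regime, on the torus.

### 4.2. Limitations

The exponents $A$ and $c$ are not optimized, and we do not reach $k$ of order $\log n$. We do not treat boundaries, vanishing densities, or $d=1$. The teleportation parameter must be small enough for the walk to cross the sample, so we claim no sublinear running time.

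## Appendix. Proofs

We show that a weighted version of $\pi$, smoothed at scale $\ell_j$, is almost stationary for an operator $\Delta+V_j$, where $V_j$ is small and depends locally on the sample. As the scale grows, random drift is amplified linearly and averaged over a $d$-dimensional region, so it stays small when $d\ge2$. The mean drift is controlled by comparison with a homogeneous sample, where it vanishes by symmetry.

### A.1. Conventions

We work with a Poisson process $X$ of intensity $nf$, with law $\mathbb P$. Put $L=\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-L^5}$. All such statements below come from $n^{O(1)}$ uses of Bernstein's or Hoeffding's inequality, each failing with probability at most $e^{-L^6}$. Conditioning on $|X|=n$ multiplies failure probabilities by $O(\sqrt n)$.

We choose large integers $b_1$, $b_2$, $Q$, in this order and depending only on $d$. Set
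$$m=\lfloor\delta^{-1/(4(d+1)Q)}\rfloor,\quad R=m^5,\quad M=m^{b_1},\quad \Lambda=m^{b_2},\quad \varepsilon=m^{-Q},$$
$$\eta=\delta^{1/(d+1)},\qquad N=\lceil L^{3/2}\rceil,\qquad \ell_j=m\theta M^j.$$
For $A$ large, (A2) gives $m\ge L$. Also $1/n\le\theta\le\delta\le\eta^{1/2}\le\varepsilon^2$. Let $J$ be the last index with $\ell_J\le\varepsilon^{5/4}$, so that $J\le L$.

We write $x\lesssim y$ if $|x|\le m^{C}y$, with an exponent $C$ that **does not depend on $Q$ or on the scale $j$**. Multiplicative constants depending on $f$ and $Q$ are absorbed by taking $n$ large. Since $Q$ is chosen last, any fixed positive power of $\varepsilon$ beats the factor hidden in $\lesssim$.

The symbol $\|\cdot\|$ denotes the supremum norm, or the operator norm it induces. Fix a smooth radial probability density supported in the unit ball. Let $S_j$ denote its dilation to radius $\ell_j$, and also convolution with that dilation. All kernels in the construction have range $o(1)$, so we may use Euclidean coordinates locally.

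**Frozen models.** For $z\in\mathbb T$, replace $f$ by the constant $f(z)$, both in the intensity and in every definition below. We mark the resulting objects by a superscript $z$. All estimates hold for these models too, uniformly in $z$. For a moment or cumulant $F$, write $\partial F=F-F^z$.

Suppose $Y$ depends only on the points in at most $N$ balls of radius $R\ell_0$ centered in $B(z,\rho)$, where $\rho\ge\ell_0$. Then
$$\mathbb EY-\mathbb E^zY\ \lesssim\ \min\{1,\rho/\delta\}\,\big(\|Y\|_{L^2(\mathbb P)}+\|Y\|_{L^2(\mathbb P^z)}\big). \tag{5}$$
Indeed, on those balls the squared Hellinger distance between the two processes is at most $n\int(\sqrt f-\sqrt{f(z)})^2\lesssim k\rho^2$. It is also at most $2$. Cauchy–Schwarz gives (5).

### A.2. One step of the walk

For $x\in\mathbb T$, let $t(x)$ be the $k$th smallest distance from $x$ to $X\setminus\{x\}$. If $t(x)\le\ell_0$, let $P(x,\cdot)$ be uniform on the points of $X\setminus\{x\}$ within distance $t(x)$. Almost surely there are between $k$ and $k+d$ of them, and exactly $k$ when $x\in X$. If $t(x)>\ell_0$, let the walk stay at $x$. This definition does not involve $f$.

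With $\omega$ the volume of the unit ball, put
$$r(x)=\theta(\omega f(x))^{-1/d},\qquad a=r^2/\theta^2,\qquad \mathcal A=2(d+2)\theta^{-2}(P-I).$$
Let $Kg(x)$ be the Lebesgue average of $g$ over $B(x,r(x))$. Define
$$\beta(x)=2(d+2)\theta^{-2}\int(y-x)P(x,dy),\qquad \operatorname{osc}g=\sup_{|x-x'|\le\eta\theta}|g(x)-g(x')|.$$

**Lemma 1.**

*(a) W.o.p. $\|t/r-1\|\lesssim\delta$. For each fixed bounded $g$, w.o.p. $\|(P-K)g\|\lesssim\delta\|g\|$.*

*(b) W.o.p., for all bounded $g$ at once, $\|(P-K)g\|\lesssim\operatorname{osc}g+\eta\|g\|$ and $\operatorname{osc}Pg+\operatorname{osc}Kg\lesssim\eta\|g\|$.*

*(c) W.o.p. $\|\beta\|\lesssim\delta/\theta$ and $\operatorname{osc}\beta\lesssim\eta^{1/2}\delta/\theta$. Moreover $\mathbb E\beta-2a\nabla\log f\lesssim\delta$.*

*(d) W.o.p. $\|(I-S_0)P^{m^3}\|\le1/4$. The same bound holds with $K$ in place of $P$.*

*Proof.* (a) Bracket the balls of radius at most $\ell_0$ by $n^{O(1)}$ fixed balls, and apply Bernstein's inequality to the positive and negative parts of $g$. W.o.p., for all such balls $B$,
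$$\frac1k\sum_{y\in X\cap B}g(y)-\frac nk\int_Bgf\ \lesssim\ k^{-1/2}\|g\|.$$
The case $g=1$ gives the first claim. The second follows because $f$ varies by $O(\theta)$ on $B(x,t(x))$.

(b) Apply (a) to the indicators of the cubes of a grid with diameter at most $\eta\theta$ and comparable to it. One step meets $O(\eta^{-d})$ cubes, and $\eta^{-d}\delta=\eta$. This gives the first claim. By (a), two locations within distance $\eta\theta$ share all but $\lesssim\eta k$ neighbors. This gives the claim for $Pg$, and the one for $Kg$ is immediate.

(c) Up to the factor $2(d+2)\theta^{-2}(1+O(1/k))$, the vector $\beta(x)$ is the value at $t=t(x)$ of $k^{-1}\sum_{y\in X\cap B(x,t)}(y-x)$. For fixed $(x,t)$ with $t/r(x)-1\lesssim\delta$, this sum has mean
$$\frac{n\omega t^{d+2}}{k(d+2)}\nabla f(x)+O(\theta^3).$$
The mean is $O(\theta^2)$, and it varies by $\lesssim\delta\theta^2$ between two such pairs with $|x-x'|\le\eta\theta$.

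The centered sum is $\lesssim\theta k^{-1/2}$. Its increment between two such pairs has variance $\lesssim\eta\theta^2/k$ and summands $O(\theta/k)$, so the increment is $\lesssim\eta^{1/2}\delta\theta$. These bounds hold w.o.p. on a net of mesh $n^{-2}$. They extend to all $(x,t)$, because w.o.p. each shell of width $O(n^{-2})$ contains at most $L^7$ points.

For the expectation, condition on the distance $s$ from $x$ to its $(k+1)$st neighbor. The first $k$ neighbors are then independent draws from $f$ restricted to $B(x,s)$. Their mean displacement is $s^2\nabla\log f(x)/(d+2)+O(s^3)$, and w.o.p. $s/r(x)-1\lesssim\delta$.

(d) Let $\|g\|\le1$ and $|x-x'|\le\ell_0$. Let $K_0$ average over balls of the constant radius $r(x)$. As $K_0$ is a convolution, (b) gives $\operatorname{osc}(K_0^sPg)\lesssim\eta$ for all $s$. Within distance $R\ell_0$ of $x$, the kernels $K$ and $K_0$ differ by $\lesssim\theta$ in total variation. Telescoping and (b) therefore give
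$$P^{m^3}g-K_0^{m^3-1}Pg\lesssim\eta\quad\text{at }x\text{ and }x'.$$
The kernel of $K_0^{m^3-1}$ is radially nonincreasing. So the total variation distance between its translates to $x$ and $x'$ is its mass on a central slab of width $|x-x'|$. By the Berry–Esseen theorem this is $O(m^{-1/2})$. Hence $P^{m^3}g(x)-P^{m^3}g(x')=o(1)$ uniformly, which proves the claim. The proof for $K$ is the same. ∎

### A.3. The first scale

We identify integral operators with their kernels. A random kernel $W$ is *local at scale $\ell$* if

- $W1=0$;
- $W(x,y)=0$ for $|x-y|>R\ell$;
- the row $W(x,\cdot)$ depends only on $X\cap B(x,R\ell)$.

Its *rescaled kernel* is $w=\ell^{d+2}W$, always written in lower case. Its *drift* is $B[W](x)=\int W(x,y)(y-x)\,dy$. To *prune* $W$ is to set to zero every row in which $|w|$ exceeds $\varepsilon^{3/2}$ somewhere. Pruning preserves locality.

Write $\kappa_p(w)$ for the joint cumulant of $w(x_1,y_1),\dots,w(x_p,y_p)$, where the arguments are arbitrary locations. **A bound involving $\rho$ is asserted for all $z$, all $1\le p\le N$, all $\rho\ge\ell$, and all arguments with $x_1,\dots,x_p\in B(z,\rho)$.**

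We use two standard facts about cumulants. A cumulant vanishes if its arguments split into two independent nonempty groups. Moments and cumulants of order $p$ are polynomials in each other, indexed by set partitions, whose coefficients have absolute sum at most $p^p$.

Define
$$Z=(I-aS_0a^{-1})P^{m^3},\qquad T=a^{-1}P^{m^3}\sum_{s=0}^{N-1}Z^s.$$
A bar will indicate that $P$ is replaced by $K$. Since $aS_0a^{-1}=S_0+O(\ell_0)$, Lemma 1(d) gives $\|\bar Z\|\le1/2$ and, w.o.p., $\|Z\|\le1/2$.

For a stationary distribution $\pi$, let $u_0(y)=\sum_i\pi_ia(x_i)S_0(x_i-y)$. Stationarity gives $\pi(g)=\int u_0\,a^{-1}P^{m^3}g+\pi(Zg)$. Iterating,
$$\pi(g)=\int u_0\,Tg+\pi(Z^Ng). \tag{6}$$
Telescoping shows that, w.o.p.,
$$T-\bar T\ \text{ is a sum of }\lesssim1\text{ terms }\ U(P-K)H. \tag{7}$$
Here $\|U\|=O(1)$, and $H=K^i\bar Z^s$ is deterministic with norm at most one. Each $H$ either is the identity or satisfies $\operatorname{osc}Hg\lesssim\eta\|g\|$.

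By Taylor expansion (Pizzetti's formula), averaging over a ball of radius $r$ has the asymptotic expansion
$$I+\frac{r^2\Delta}{2(d+2)}\,h(r^2\Delta),$$
where $h$ is a power series with $h(0)=1$. Let $q$ be the Taylor polynomial of $1/h$ of degree $Q$. Set
$$\Phi\varphi(x)=\big[q(r(x)^2\Delta)S_0\varphi\big](x),\qquad W_0^\circ=T(\mathcal A\Phi-a\Delta S_0),$$
where $r(x)$ is held fixed when differentiating. The kernel $W_0^\circ$ is local at scale $\ell_0$, because $(N+1)(m^3+1)+3\le R$. Let $W_0$ be its pruning, and let $B_0=B[\mathbb EW_0]$.

**Lemma 2.** *W.o.p. $W_0=W_0^\circ$. Moreover,*
$$|\partial\kappa_p(w_0)|\le\Lambda\rho\,\varepsilon^{p-1}M^{-p/2},\qquad B_0-2\nabla\log f\lesssim\varepsilon^2.$$

*Proof.* **Size.** Each factor $r^2\Delta$ applied to $S_0(\cdot-y)$ gains $O(m^{-2})$, and $r$ has relative variation $O(\theta)$ over one step. The choice of $q$ therefore gives $\bar w_0^\circ\lesssim m^{-2Q}+\theta\lesssim\varepsilon^2$.

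Lemma 1(a), (7), and a net in $y$ give, w.o.p.,
$$\|w_0^\circ-\bar w_0^\circ\|\lesssim\delta. \tag{8}$$
So $w_0^\circ\lesssim\varepsilon^2$, and no row is pruned. All variables in this proof are deterministically bounded by $e^{O(N)}$, and the pruned kernels by one. The exceptional events thus contribute negligibly to every expectation below.

**Cumulants.** We claim that, for an exponent $C$ depending only on $d$,
$$\Big|\partial\,\mathbb E\prod_{i=1}^pw_0(x_i,y_i)\Big|\le\rho\,m^{Cp}\varepsilon^{2p-2}. \tag{9}$$
For $\rho\ge\varepsilon^2$ this follows from the size bound. Suppose $\rho<\varepsilon^2$.

First evaluate $w_0^\circ$ and its frozen version on the same sample, drawn from $\mathbb P$. In the relevant region $a-a^z\lesssim\rho$, and $\|Z-Z^z\|=O(\ell_0)$. So the two kernels differ by $\lesssim\rho$, and w.o.p. neither is pruned there. Also $K-K^z\lesssim\rho$ in total variation in that region, so the barred kernels differ by $\lesssim\rho$.

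Replacing $w_0$ by $w_0^z$ under $\mathbb P$ therefore has a cost of the form (9). It remains to change the law. By (8), $w_0^z$ is w.o.p. within $\lesssim\delta+\rho$ of the same deterministic kernel under both laws. Subtract the product of these deterministic values, and apply (5). Since $\min\{1,\rho/\delta\}(\delta+\rho)\le2\rho$, we obtain (9).

The same bound holds for cumulants, with a larger $C$. It implies the stated bound once $b_2\ge C+b_1/2$ and $Q$ is large.

**Drift.** The operators $\Phi$ and $S_0$ preserve linear functions, so $B[W_0^\circ]=T\beta$. By Lemma 1(c) and $\bar T1-a^{-1}\lesssim\theta$,
$$\bar T\,\mathbb E\beta-2\nabla\log f\lesssim\delta.$$
It remains to bound the mean of $Y=(T-\bar T)\beta(x)$. By (7) and Lemma 1(b),(c), w.o.p.
$$Y\lesssim\eta^{1/2}\delta/\theta.$$
Take $z=x$ and $\rho=\ell_0$. On the same sample, $Y-Y^z\lesssim\theta\|\beta\|\lesssim\delta$. Reflection through $x$ gives $\mathbb E^zY^z=0$. Thus (5) yields
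$$\mathbb EY\lesssim\delta+\frac\theta\delta\Big(\frac{\eta^{1/2}\delta}\theta+\delta\Big)\lesssim\varepsilon^2.\qquad∎$$

### A.4. Passing to larger scales

Let $G_j$ be the Newtonian potential of $S_j*S_j$ minus the unit point mass at the origin. By Newton's theorem it vanishes outside $B(0,2\ell_j)$. It has $L^1$ norm $O(\ell_j^2)$, and as a convolution operator it satisfies $\Delta G_j=S_j^2-I$.

Starting from $V_0=W_0$, define
$$W_{j+1}^\circ=S_{j+1}\sum_{s=1}^N(V_jG_{j+1})^s\,V_jS_{j+1},\qquad V_{j+1}=S_{j+1}V_jS_{j+1}+W_{j+1}, \tag{10}$$
where $W_{j+1}$ is the pruning of $W_{j+1}^\circ$. Since $M\ge R\ge4(N+1)$, the kernels $V_j$ and $W_j$ are local at scale $\ell_j$. Put $B_j=B[\mathbb EW_j]$. Reflection symmetry gives $B_j^z=0$.

Written out, $w_{j+1}^\circ(x,y)$ is a sum of terms of degrees $s=2,\dots,N+1$. The term of degree $s$ integrates a product of $s$ values of $v_j$, located within $R\ell_{j+1}$ of $x$, against a deterministic signed measure. This measure is the same in all models, and its total variation is at most
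$$(CR^dM^2)^s. \tag{11}$$

For $i<j$ let $S_{ij}=S_{i+1}\cdots S_j$. Let $\mathcal L_{ij}$ be the map $W\mapsto S_{ij}WS_{ij}$, expressed on rescaled kernels, and let $\mathcal L_{ii}$ be the identity. Then
$$v_j=\sum_{i\le j}\mathcal L_{ij}w_i.$$

**Lemma 3.** *Let $i<j$, and let $W$ be local at scale $\ell_i$.*

*(a) The value $\mathcal L_{ij}w(x,y)$ is $\ell_j/\ell_i$ times the average of $\chi(x',y')w(x',y')$, for $x'$ uniform in $B(x,2\ell_j)$ and $y'$ uniform in $B(x',R\ell_i)$. The weight $\chi$ is deterministic, is the same in all models, and satisfies $|\chi|\le CR^{d+1}$.*

*(b) With suprema over rows $x'\in B(x,2\ell_j)$,*
$$|\mathcal L_{ij}w(x,y)|\le C\ell_j\sup|B[W]|+CR^{d+2}\sup|w|.$$

*(c) If $|w|\le\varepsilon^{3/2}$ always, then w.o.p. $\|\mathcal L_{ij}(w-\mathbb Ew)\|\lesssim\varepsilon^{3/2}$.*

*Proof.* Since $W1=0$, the kernel of $S_{ij}WS_{ij}$ is
$$\iint S_{ij}(x-x')\,W(x',y')\,\big[S_{ij}(y'-y)-S_{ij}(x'-y)\big]\,dy'\,dx'.$$
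The function $S_{ij}$ is supported in $B(0,2\ell_j)$, and its derivatives of order $s$ are $O(\ell_j^{-d-s})$. The mean value theorem gives (a). Taylor expansion with a second-order remainder gives (b).

For (c), split the average in (a) into cubes of side $R\ell_i$. These fall into $4^d$ classes, with independent contributions within each class. Hoeffding's inequality bounds the deviation by
$$\lesssim\varepsilon^{3/2}(\ell_j/\ell_i)^{1-d/2}\le\varepsilon^{3/2}.$$
The kernel is $n^{O(1)}$-Lipschitz in $(x,y)$, so a net makes the bound uniform. ∎

Define $D_{0,p}=\kappa_p(w_0)$ and $D_{j+1,p}=\kappa_p(v_{j+1})-\kappa_p(\mathcal L_{j,j+1}v_j)$. By multilinearity,
$$\kappa_p(v_j)=\sum_{i\le j}\mathcal L_{ij}^{\otimes p}D_{i,p}. \tag{12}$$

**Proposition 4.** *For $0\le j\le J$:*

*(i) $|\partial D_{j,p}|\le\Lambda\rho\,\varepsilon^{p-1}M^{-p/2}$, and $B_j\lesssim\varepsilon$ if $j\ge1$.*

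*(ii) W.o.p. $\|v_j-\mathbb Ev_j\|\lesssim\varepsilon^{3/2}$, $\|v_j\|\le\varepsilon$, and $W_{j+1}=W_{j+1}^\circ$.*

*(iii) $|\partial\kappa_p(v_j)|\le\Lambda\rho\,\varepsilon^{p-1}$.*

*Proof.* Lemma 2 gives (i) for $j=0$. Assume (i) for all indices up to $j$. In particular $\sum_{i\le j}\|B_i\|=O(1)$.

**Step 1: (ii).** Lemma 3(c) bounds the fluctuation of $v_j$. Lemma 3(b) gives $\mathbb Ev_j\lesssim\ell_j+\varepsilon^{3/2}$. Hence w.o.p. $\|v_j\|\lesssim\varepsilon^{5/4}$, so $\|v_j\|\le\varepsilon$. By (11), $w_{j+1}^\circ\lesssim\varepsilon^2$, and nothing is pruned. The same argument applies to the frozen models.

**Step 2: (iii).** Let $p\ge2$. By locality, $D_{i,p}$ and $D_{i,p}^z$ vanish unless all row arguments lie within $2NR\ell_i$ of the first. They also integrate to zero in each column argument.

We may therefore apply the representation of Lemma 3(a) in every variable. This replaces $\rho$ by at most $3\rho$, and multiplies the bound in (i) by at most
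$$\Big(\frac{CR^{d+1}\ell_j}{\ell_i}\Big)^p\Big(\frac{NR\ell_i}{\ell_j}\Big)^{d(p-1)}\le\big(CR^{d+1}(NR)^d\big)^p.$$
Here we used $p\le d(p-1)$. For $b_1$ large, the factor $M^{-p/2}$ absorbs this loss and the sum over $i$ in (12).

For $p=1$, we have $\partial D_{i,1}=\mathbb Ew_i-\mathbb E^zw_i^z$, whose drift is $B_i$. Lemma 3(b) bounds the sum in (12) by
$$C\ell_j+C(J+1)R^{d+2}M^{-1/2}\Lambda\rho\le\Lambda\rho.$$

**Step 3: cumulants of products.** Let $Y_1,\dots,Y_p$, with $p\le N$, be products of values of $v_j$ in rows lying in $B(z,\rho)$. Suppose they have $s\le N(N+1)$ factors in total. We claim that
$$|\partial\kappa(Y_1,\dots,Y_p)|\le\Lambda\rho\,\varepsilon^{s-1}m^{5s}. \tag{13}$$

Pruning ensures $\|v_j\|\le n^{O(1)}$ always. By (ii), a moment of order $t\le N(N+1)$ is therefore at most
$$\varepsilon^t+e^{O(L^4)-L^5}\le(2\varepsilon)^t$$
in absolute value. A cumulant of order $t\le N$ is then at most $(2N\varepsilon)^t$.

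For $t\le N$, expand a moment of order $t$ in cumulants and use (iii). This bounds its difference $\partial$ by $\Lambda\rho\,\varepsilon^{t-1}(4N^2)^t$. For $t>N$ the same bound follows from the trivial bound $2(2\varepsilon)^t$, since $2^{-N}\le\rho$. Expanding $\kappa(Y_1,\dots,Y_p)$ in moments now gives (13), because $8N^3\le m^5$.

**Step 4: (i) at $j+1$.** By multilinearity, $D_{j+1,p}$ is a sum of fewer than $2^p$ cumulants. Each slot holds either $\mathcal L_{j,j+1}v_j$ (a *linear* slot) or $w_{j+1}$ (a *nonlinear* slot), and at least one slot is nonlinear.

By (ii), replacing $w_{j+1}$ by $w_{j+1}^\circ$ costs at most $e^{O(L^4)-L^5}$, which is negligible. Expand the nonlinear slots as in (11) and the linear slots as in Lemma 3(a). Then apply (13), with $2R\rho$ in place of $\rho$. Apart from the common factor $2R\Lambda\rho/\varepsilon$, each nonlinear slot contributes
$$\sum_{s\ge2}(CR^dM^2m^5\varepsilon)^s\lesssim\varepsilon^2.$$

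For the linear slots, fix the at most $N(N+1)$ row locations that occur in nonlinear slots. The cumulant vanishes, in both models, unless every linear row location lies within $2NR\ell_j$ of one of them. Otherwise some group of linear slots would be independent of all remaining slots. Each linear slot therefore contributes at most
$$CR^{d+1}M\cdot N(N+1)\Big(\frac{NR}M\Big)^d\cdot m^5\varepsilon\le\frac{m^{C'}\varepsilon}M,$$
where $C'$ does not depend on $b_1$. Taking $b_1$ and then $Q$ large gives the bound on $\partial D_{j+1,p}$.

For $p=1$ the only slot is nonlinear, so we get the stronger bound $\partial\,\mathbb Ew_{j+1}\lesssim\varepsilon\rho$. Take $z=x$ and $\rho=\ell_{j+1}$, and integrate against $\ell_{j+1}^{-d-2}(y-x)$. Since $B_{j+1}^z=0$, this gives $B_{j+1}(x)\lesssim\varepsilon$. ∎

### A.5. Proof of Theorem 1

Partition $\mathbb T$ into congruent cubes whose side is a small multiple of $\theta$. W.o.p. each contains of order $k$ points, and any two points in equal or touching cubes are neighbors of each other. So the graph is strongly connected. We work on this event and on those above. Operators act on densities from the right: $(uV)(y)=\int u(x)V(x,y)\,dx$.

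**The equation at each scale.** Put $u_{j+1}=u_jS_{j+1}$ and $E_j=\Delta u_j+u_jV_j$. Apply (6) to $g=(\mathcal A\Phi-a\Delta S_0)\varphi$. Since $\pi\mathcal A=0$,
$$\int E_0\varphi=-\pi(Z^Ng).$$
As $\|g\|\le n^{O(1)}\|\varphi\|_{L^1}$, we obtain $\|E_0\|\le n^{O(1)}2^{-N}$.

Write $S=S_{j+1}$ and $G=G_{j+1}$. Convolving the definition of $E_j$ with $G$ and with $S$ gives
$$u_j(I-V_jG)=u_{j+1}S-E_jG,\qquad \Delta u_{j+1}+u_jV_jS=E_jS.$$
Multiply the first identity by $\sum_{s=0}^N(V_jG)^s$ and substitute it into the second. By (10),
$$E_{j+1}=E_jS+E_jG\sum_{s=0}^N(V_jG)^sV_jS-u_j(V_jG)^{N+1}V_jS.$$
The norms of $V_j$ and $G$ have product $\lesssim\varepsilon$. Hence $\|E_{j+1}\|\le2\|E_j\|+n^{O(1)}2^{-N}$, and $\|E_j\|\le n^{-10}$ for all $j\le J$.

Let $U=\|u_0\|$, which is bounded below because $\int u_0=\pi(a)$. Convolve $\Delta u_j=E_j-u_jV_j$ with the Newtonian potential of $S_{j+1}$ minus the unit point mass. This gives $\|u_{j+1}-u_j\|\lesssim\varepsilon U$, and so
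$$\|u_{J+1}-u_0\|\lesssim\varepsilon U. \tag{14}$$

**The last scale.** The drift of $S_{iJ}WS_{iJ}$ is $S_{iJ}*B[W]$. Lemma 2 and Proposition 4 therefore give
$$B[V_J]-2\nabla\log f\ \lesssim\ \varepsilon+\ell_J+\varepsilon^{3/2}/\ell_J\ \lesssim\ \varepsilon^{1/4}.$$
Taylor's formula with integral remainder gives, in the sense of distributions,
$$u_JV_J=-\operatorname{div}(u_JB[V_J])+\nabla^2\!:\!\Gamma,\qquad \|\Gamma\|\lesssim\varepsilon U,$$
for a matrix field $\Gamma$.

We use two standard elliptic estimates on the torus (Gilbarg and Trudinger, 2001, Chapters 4 and 8):

- The operator $\Delta^{-1}\nabla^2$ is bounded on the Hölder space $C^{1/2}$.
- A solution of $\operatorname{div}(f^2\nabla g)=\operatorname{div}F$ satisfies $\max g-\min g\le C_f\|F\|$.

By the first, $\gamma=\Delta^{-1}\nabla^2\!:\!(\Gamma*S_{J+1})$ satisfies $\|\gamma\|\lesssim\varepsilon\ell_{J+1}^{-1/2}U\le\varepsilon^{3/8}U$. For $\sigma=u_{J+1}+\gamma$ we have
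$$\operatorname{div}\big(f^2\nabla(\sigma/f^2)\big)=\operatorname{div}\big[(u_JB[V_J])*S_{J+1}-2\sigma\nabla\log f\big]+E_J*S_{J+1}.$$
The bracket is $\lesssim\varepsilon^{1/4}U$. The last term has mean zero, so it is the divergence of a field of size $O(n^{-10})$.

The second estimate and (14) now give $u_0-c_0f^2\lesssim\varepsilon^{1/4}U$ for some number $c_0$. Since $\int u_0$ is of order one, $U=O(1)$ and $c_0$ is of order one. Thus
$$\|u_0-c_0f^2\|\lesssim\varepsilon^{1/4}. \tag{15}$$

**Individual vertices.** Let $z=x_i$ and $g=kP\mathbf 1_{\{z\}}$, so that $\pi(g)=k\pi_i$. From a fixed net of balls, choose $B$ with center within $n^{-2}$ of $z$ and radius within $n^{-2}$ of $r(z)$.

By Lemma 1(a), $g$ and $\mathbf 1_B$ agree at all but $\lesssim\delta k$ sample points. Every term of $T$ first applies $P$, so $\|Tg-T\mathbf 1_B\|\lesssim\delta$. Using (7) and then freezing the coefficients at $z$, we obtain
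$$\|Tg-\bar T^z\mathbf 1_B\|\lesssim\delta.$$
Both functions are bounded and supported in $B(z,R\ell_0)$,whose volume is $\lesssim\theta^d$.

The operator $\bar T^z$ is a convolution of total mass $1/a(z)$. Hence (6) and (15) give
$$k\pi_i-c_0\frac{f(z)^2}{a(z)}\cdot\frac k{nf(z)}\ \lesssim\ \varepsilon^{1/4}\frac kn.$$
Since $a=(\omega f)^{-2/d}$, the number $n\pi_i$ equals a common constant times $f(x_i)^{1+2/d}$, up to a relative error $\lesssim\varepsilon^{1/4}$.

The identity $\sum_i\pi_i=1$ and the concentration of $n^{-1}\sum_if(x_i)^{1+2/d}$ identify this constant as $1/I_f$, to the same accuracy. For $Q$ large the total error is at most $1/m$, which is at most $\delta^c$ for some $c=c(d)>0$. Conditioning on $|X|=n$ completes the proof. ∎

### A.6. Proof of Theorem 2

By Theorem 1, $\pi_iP_{ij}$ is of order $1/(nk)$ on every arc. For a function $g$ on the sample, let $g_q$ be its average over the cube $q$ of the partition in A.5. Keeping only arcs within a cube or between adjacent cubes,
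$$\sum_{i,j}\pi_iP_{ij}(g_i-g_j)^2\ \ge\ \frac{c_f}n\Big[\sum_q\sum_{x_i\in q}(g_i-g_q)^2+k\sum_{q\sim q'}(g_q-g_{q'})^2\Big]\ \ge\ c_f'\,\theta^2\operatorname{Var}_\pi g.$$
The last step is the Poincaré inequality on the discrete torus.

The left side equals $2\langle g,(I-P)g\rangle_\pi$, whether or not $P$ is reversible. Differentiating the variance along the adjoint semigroup therefore gives
$$\|e_ve^{t(P-I)}-\pi\|_1\le\min\{2,\ C_f\sqrt n\,e^{-c_f'\theta^2t/2}\}.$$
With $\alpha'=\alpha/(1-\alpha)$, equation (1) says $p_v=\int_0^\infty\alpha'e^{-\alpha't}e_ve^{t(P-I)}\,dt$. Hence $\|p_v-\pi\|_1\le C_f\alpha\theta^{-2}\log n$, which proves (a).

If $\alpha\le n^{-2}$, then $\theta^{-2}\le n/k$ gives $\max_i|p_v(i)/\pi_i-1|\le C_f(\log n)/k$. Also $n^{-1}\sum_j1/f(x_j)=1+O(\delta^c)$ by Hoeffding's inequality. Substituting into (2) gives $\max_i|\widehat f_i-f(x_i)|\le\zeta/2$.

Enlarge $C_f$ so that $f$ varies by at most $\zeta/2$ on every cube and along every arc. The cubes meeting $C_\lambda(v)$ form a connected family, and all their points have $\widehat f_i\ge\lambda-\zeta$. This proves the first inclusion in (4). Conversely, $f\ge\lambda-2\zeta$ along the segment of any arc inside this sweep cut, which proves the second.

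Finally, let $C$ and $C'$ be distinct components of $\{f\ge\lambda\}$. They lie in distinct components of $\{f\ge\lambda-s\}$ for all small $s>0$. Otherwise a decreasing family of compact connected sets would contain both, and its intersection would be a connected subset of $\{f\ge\lambda\}$. Since $\zeta\to0$, (4) gives consistency. ∎
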